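\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conjecture}[thm]{Conjecture}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fr}{\mathscr{M}}
\newcommand{\dz}[1]{\langle #1\rangle}

\begin{document}

\title{Measurable Majorities with Split Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Moss and Pedersen showed that the majorities of a finite electorate are representable by a measure exactly when they satisfy an infinite scheme of coherence conditions. We show that the single condition on four blocs suffices once votes may be split. There is an absolute constant $C$ such that, for $s\ge C\sqrt n$, a frame on $n$ voters is measurable if and only if it extends to a frame satisfying that condition in which each voter holds $s$ interchangeable shares. The number four and the order $\sqrt n$ are both optimal. For $s\le c\sqrt n$, with $c>0$ another absolute constant, the number of blocs needed in the worst case is $(\sqrt n/s)^{\Theta(n)}$. We deduce that $\sqrt n$ is also the sharp order in an extension theorem of Kraft--Pratt--Seidenberg type for comparative probability, and we give an application to the logic of strict majorities.
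\end{abstract}

\maketitle

\section{Introduction}

Votes are often divisible. A shareholder may vote part of a holding for a proposal and the rest against it, and a delegation need not vote as one. An electorate that allows this must decide when a collection of partial votes is a majority. If those decisions are to be consistent, they also constrain what it can say about whole votes. This paper determines how finely votes must be divided for one short consistency condition to force a numerical representation.

Our starting point is the representation theorem of \citet{MP}. A finite \emph{social decision frame} is a set of voters with a family of blocs designated as majorities. It is represented by a measure if and only if it is \emph{coherent}. Coherence has one instance for each $k$, which concerns sequences of $k$ blocs. Moss and Pedersen showed that the instance $k=4$ is insufficient, and conjectured that every finite set of instances is. That conjecture has been proved by Blanco and, by another method, in \citet{MP2}, where Blanco's proof is described.

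The corresponding question for simple games asks for the length of the shortest trade in a game that is not weighted. After work of \citet{TZ}, \citet{GS} and \citet{KM}, its worst case on $n$ voters is now known to be $n^{(1/2+o(1))n}$. See \citet{Han} for a finer estimate and for earlier superexponential bounds due to He.

We make two contributions. The first is a representation theorem that uses only the instance $k=4$. Divide each of the $n$ votes into $s$ interchangeable shares, where $s$ is at least a suitable constant times $\sqrt n$. A frame is then measurable if and only if its majorities extend to sets of shares in a way that satisfies the four-bloc condition (Theorem~\ref{thm:four}). The idea of exchanging an infinite scheme for an extension of the space comes from \citet{KPS}. Used directly, it calls for a separate copy of a voter for each occurrence in an offending sequence, and these sequences can be superexponentially long. Our theorem shows that $O(\sqrt n)$ copies are enough, whatever the length.

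The second contribution describes what happens with fewer shares. Let $\kappa(n,s)$ be the number of blocs needed to guarantee measurability when $n$ votes are split into $s$ shares each. The Moss--Pedersen theorem says that $\kappa(n,1)$ is finite. We prove that there are absolute constants $c,C>0$ such that, for $n\ge6$,
\[
\begin{array}{cl}
\kappa(n,s)=4 & \text{if } s\ge C\sqrt n,\\[4pt]
(\sqrt n/s)^{n/4000}\le\kappa(n,s)\le(32\sqrt n/s)^{n} & \text{if } s\le c\sqrt n.
\end{array}
\]
So a constant factor in the number of shares separates four blocs from exponentially many. At $s=1$ our exponents are cruder than those Han obtains for simple games. What is new is the dependence on $s$. The lower bound has to exclude short violations among all $(s+1)^n$ profiles of partial votes, and its proof is the longest part of the paper.

Section~\ref{sec:frames} defines splittings. Section~\ref{sec:four} states the representation theorem and its consequence for comparative probability. Section~\ref{sec:logic} applies it to the logic of majorities, and Section~\ref{sec:limits} treats the case of few shares. The standard results we use, and the proofs, are in the appendices.

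\section{Social Decision Frames \& Their Splittings}\label{sec:frames}

A \textbf{frame} is a pair $\fr=(W,\M)$, where $W$ is a finite nonempty set of \textbf{voters} and $\M\subseteq2^W$. Subsets of $W$ are \textbf{blocs}, and members of $\M$ are \textbf{majorities}. A bloc $A$ is a \textbf{tie} if neither $A$ nor its complement $A^c$ is a majority, and $\HH$ denotes the family of ties. The frame is \textbf{measurable} if some finitely additive $\mu$, positive on every voter, satisfies
\[
A\in\M\quad\text{if and only if}\quad\mu(A)>\tfrac12\mu(W).
\]
This is a finite system of homogeneous rational inequalities, so it does not matter whether $\mu$ takes real or integer values. We identify a bloc with its indicator function and write $[s]=\{1,\dots,s\}$.

\begin{defn}[Bounded Coherence]
A \textbf{violation} of length $k\ge1$ is a sequence $A_1,\dots,A_k\in\M\cup\HH$, repetitions allowed, such that $\sum_iA_i\le k/2$ at every voter, and either some $A_i$ is a majority or the inequality is strict at some voter. A frame is \textbf{$k$-coherent} if it has no violation of length at most $k$. It is \textbf{coherent} if it has no violation at all.
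\end{defn}

\begin{thm}[\citealp{MP}]\label{thm:MP}
A frame is measurable if and only if it is coherent.
\end{thm}

\begin{rmk}\label{rmk:single}
A frame with no violation of length exactly $4$ is $4$-coherent, so $4$-coherence is a single instance of the scheme. Indeed, a violation of length $1$ or $2$ can be repeated. In a violation $A_1,A_2,A_3$ the blocs are pairwise disjoint. Then either $A_1,A_2$ is a violation, or $A_3$ is empty and is a violation by itself.
\end{rmk}

For $B\subseteq W\times[s]$ and $w\in W$, put $B_w=\{j:(w,j)\in B\}$. We call the points $(w,j)$ the \textbf{shares} of $w$.

\begin{defn}[Splitting]
An \textbf{$s$-splitting} of $(W,\M)$ is a frame $(W\times[s],\N)$ such that:
\begin{itemize}
\item[(s1)] $A\in\M$ if and only if $A\times[s]\in\N$; and
\item[(s2)] whether $B\in\N$ depends only on the numbers $|B_w|$, for $w\in W$.
\end{itemize}
We write $\kappa(n,s)$ for the least $k\ge1$ such that every frame on $n$ voters with a $k$-coherent $s$-splitting is measurable.
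\end{defn}

Condition (s2) is the anonymity condition of \citet{May}, imposed only among the shares of one voter. Shares of different voters are not assumed to be related in any way.

\begin{exa}[Equal Shares]\label{exa:equal}
Suppose that $\mu$ represents $\fr$. Giving each share of $w$ the weight $\mu(w)/s$ defines an $s$-splitting which is measurable, and hence coherent.
\end{exa}

\begin{exa}[Three Blocs Do Not Suffice]\label{exa:three}
We adapt the six-voter example of \citet{MP}. Let $n\ge6$. Partition $W$ into six nonempty groups, and choose positive weights so that each group has weight $1$. Let $A_1,\dots,A_4$ be the unions of the groups numbered
\[
\{2,4,6\},\qquad\{1,2,3\},\qquad\{3,4,5\},\qquad\{1,5,6\}.
\]
Let $\M$ consist of these four blocs and all blocs of weight greater than $3$. Then $A_1,\dots,A_4$ is a violation, so the frame is not measurable.

Now divide each weight equally among $s$ shares. Let $\N$ consist of the four sets $A_i\times[s]$ and all sets of weight greater than $3$. This is an $s$-splitting in which every majority or tie has weight at least $3$. A violation of length $k\le3$ would satisfy $3k\le6\lfloor k/2\rfloor$. It would therefore consist of two complementary sets, both of them majorities, and there are no such sets. Thus $\kappa(n,s)\ge4$ for all $n\ge6$ and all $s$.
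\end{exa}

\section{Four-Bloc Coherence and Majority Measures}\label{sec:four}

Let $K$ be the absolute constant in Spencer's discrepancy theorem (Theorem~\ref{thm:spencer}).

\begin{thm}\label{thm:four}
Let $\fr$ be a frame on $n$ voters, and let $s\ge2K\sqrt n+6$ be an integer. Then $\fr$ is measurable if and only if it has a $4$-coherent $s$-splitting. If also $n\ge6$, then $\kappa(n,s)=4$.
\end{thm}

The measure represents the original frame. We make no claim that it represents the splitting.

The proof is in Appendix~\ref{app:four}. A long list of blocs can be recorded by a single set of shares, provided that every voter is in nearly half of the blocs on the list. Spencer's theorem lets us cut such a list into shorter lists with the same property. The error inherited from earlier cuts is halved each time, so it stays of order $\sqrt n$. One use of the four-bloc condition then justifies each cut.

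\subsection{An extension theorem for comparative probability}

A \textbf{de Finetti order} on a finite set is a total preorder $\preceq$ on its subsets such that $\varnothing\prec A$ for nonempty $A$, and
\[
A\preceq B\iff A\cup D\preceq B\cup D\qquad\text{whenever }D\cap(A\cup B)=\varnothing.
\]
It is \textbf{representable} if some measure $\mu$ satisfies $A\preceq B\iff\mu(A)\le\mu(B)$. An \textbf{$s$-splitting} of an order on $W$ is a de Finetti order on $W\times[s]$ which agrees with it on the sets $A\times[s]$, and in which any two shares of the same point are equivalent. A representable order has an $s$-splitting for every $s$.

\begin{cor}\label{cor:KPS}
There are absolute constants $c',C'>0$ with the following properties.
\begin{enumerate}
\item If $s\ge C'\sqrt n$, then every de Finetti order on $n$ points that has an $s$-splitting is representable.
\item If $1\le s\le c'\sqrt n$, then some de Finetti order on at most $n$ points has an $s$-splitting and is not representable.
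\end{enumerate}
\end{cor}

\section{Splitting in the Logic of Strict Majorities}\label{sec:logic}

In the language of \citet{MP}, a term $u$ is a Boolean combination of predicates, and a model interprets it as a bloc of a frame. Sentences are Boolean combinations of $\mathsf Au$, which says that $u$ holds of every voter, and $\mathsf Mu$, which says that $u$ is a majority. We write $\mathsf Eu$ for $\neg\mathsf A\neg u$.

Fix predicates $Y_1,\dots,Y_r$ and further predicates $Z_1,\dots,Z_t$. Let $\alpha$ range over the $2^r$ conjunctions $\pm Y_1\wedge\dots\wedge\pm Y_r$, and $\zeta$ over the $2^t$ conjunctions $\pm Z_1\wedge\dots\wedge\pm Z_t$. For a set $B$ of pairs, let $u_B=\bigvee_{(\alpha,\zeta)\in B}(\alpha\wedge\zeta)$. Let $\mathsf{Split}_{r,t}$ be the conjunction of all sentences
\[
\mathsf E\alpha\to\mathsf E(\alpha\wedge\zeta)\qquad\text{and}\qquad\mathsf Mu_B\leftrightarrow\mathsf Mu_{B'},
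\]
where $B$ and $B'$ satisfy $|B_\alpha|=|B'_\alpha|$ for every $\alpha$.

\begin{cor}\label{cor:logic}
There is an absolute constant $c_0$ such that, for $t\ge r/2+c_0$, the following are equivalent for every sentence $\varphi$ in $Y_1,\dots,Y_r$:
\begin{enumerate}
\item $\varphi$ holds in all measurable models.
\item $\mathsf{Split}_{r,t}\to\varphi$ holds in all $4$-coherent models.
\end{enumerate}
For $1\le t\le r/2-c_0$, the equivalence fails for some $\varphi$.
\end{cor}

\subsection{Comparison with other uses of splitting}

\citet{KPS} characterize representable orders by the existence of extensions in which events can be halved. \citet{Burgess} turned this into a polarization rule for the logic of comparative probability, and \citet{IIMM} give a direct completeness proof in which that rule supplies disjoint copies of events. Corollaries~\ref{cor:KPS} and~\ref{cor:logic} belong to this tradition. Their contribution is to determine how much splitting is required. We know of no earlier determination of its order.

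\citet{EH} study approximate weightedness for games with large classes of players, using a condition equivalent to the absence of trades of length two. Theorem~\ref{thm:four} concerns only unions of whole classes, and for these it gives an exact representation.

\section{Combinatorial limits of splitting}\label{sec:limits}

\subsection{Fewer shares require exponentially many blocs}

We begin with an upper bound that holds for every number of shares.

\begin{thm}\label{thm:upper}
For all positive integers $n$ and $s$,
\[
\kappa(n,s)\le4^{n+1}\max\{1,2\sqrt n/s\}^n.
\]
In particular, $\kappa(n,s)\le(32\sqrt n/s)^n$ when $s\le\sqrt n$.
\end{thm}

When $s$ is at most a small multiple of $\sqrt n$, this is correct up to a constant factor in the exponent.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that, whenever $1\le s\le c\sqrt n$, some non-measurable frame on $n$ voters has an $s$-splitting with no violation of length at most $(\sqrt n/s)^{n/4000}$. Consequently, uniformly in this range,
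\[
\log\kappa(n,s)=\Theta\bigl(n\log(\sqrt n/s)\bigr).
\]
\end{thm}

In particular, Theorem~\ref{thm:four} would still require a number of shares of order $\sqrt n$ if four were replaced by any subexponential function of $n$.

\subsection{What is the right exponent?}

We have not tried to optimize the constant $1/4000$. We expect that the upper bound is closer to the truth.

\begin{conjecture}\label{conj}
There is an absolute constant $c_1>0$ such that $\kappa(n,s)\ge(c_1\sqrt n/s)^n$ for all $n$ and $s$.
\end{conjecture}

\section{Conclusion}

Measurability of a frame on $n$ voters is characterized by one instance of coherence, applied to an extension with $O(\sqrt n)$ shares per voter. No shorter instance will do. With a sufficiently small multiple of $\sqrt n$ shares, the instances required have at least exponential length, and we have found the order of the logarithm of that length.

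Besides Conjecture~\ref{conj}, the range $c\sqrt n<s<2K\sqrt n+6$ remains open. We do not know whether $\kappa(n,s)$ falls from exponential to constant at a single limiting value of $s/\sqrt n$.

\begin{thebibliography}{99}

\bibitem[Alon and V\~u(1997)]{AV}
N.~Alon and V.~H. V\~u. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A}, 79:133--160, 1997.

\bibitem[Burgess(2010)]{Burgess}
J.~P. Burgess. Axiomatizing the logic of comparative probability. \emph{Notre Dame J. Formal Logic}, 51:119--126, 2010.

\bibitem[Einy and Haimanko(2026)]{EH}
E.~Einy and O.~Haimanko. Large player classes and approximately weighted voting. arXiv:2610.08968, 2026.

\bibitem[Eisenbrand and Weismantel(2020)]{EW}
F.~Eisenbrand and R.~Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. \emph{ACM Trans. Algorithms}, 16(1), 2020.

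\bibitem[Gvozdeva and Slinko(2011)]{GS}
T.~Gvozdeva and A.~Slinko. Weighted and roughly weighted simple games. \emph{Math. Social Sci.}, 61:20--30, 2011.

\bibitem[Han(2026)]{Han}
B.~Han. Prescribing the shortest trade in a simple game. arXiv:2612.39748, 2026.

\bibitem[Ibeling et~al.(2023)]{IIMM}
D.~Ibeling, T.~Icard, K.~Mierzewski, and M.~Moss\'e. Probing the quantitative--qualitative divide in probabilistic reasoning. arXiv:2307.05659, 2023.

\bibitem[Jansen and Rohwedder(2018)]{JR}
K.~Jansen and L.~Rohwedder. On integer programming, discrepancy, and convolution. arXiv:1803.04744, 2018.

\bibitem[Kawana and Matsui(2021)]{KM}
A.~Kawana and T.~Matsui. Trading transforms of non-weighted simple games and integer weights of weighted simple games. arXiv:2101.07621, 2021.

\bibitem[Kraft et~al.(1959)]{KPS}
C.~H. Kraft, J.~W. Pratt, and A.~Seidenberg. Intuitive probability on finite sets. \emph{Ann. Math. Statist.}, 30:408--419, 1959.

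\bibitem[May(1952)]{May}
K.~O. May. A set of independent necessary and sufficient conditions for simple majority decision. \emph{Econometrica}, 20:680--684, 1952.

\bibitem[Moss and Pedersen(2026a)]{MP}
L.~S. Moss and A.~P. Pedersen. The measurable majority. arXiv:2606.23853, 2026.

\bibitem[Moss and Pedersen(2026b)]{MP2}
L.~S. Moss and A.~P. Pedersen. Measurable majorities are not finitely axiomatizable. arXiv:2606.25954, 2026.

\bibitem[Rudelson and Vershynin(2009)]{RV}
M.~Rudelson and R.~Vershynin. Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.}, 62:1707--1739, 2009.

\bibitem[Shephard(1974)]{Shephard}
G.~C. Shephard. Combinatorial properties of associated zonotopes. \emph{Canad. J. Math.}, 26:302--321, 1974.

\bibitem[Spencer(1985)]{Spencer}
J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289:679--706, 1985.

\bibitem[Taylor and Zwicker(1995)]{TZ}
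A.~D. Taylor and W.~S. Zwicker. Simple games and magic squares. \emph{J. Combin. Theory Ser. A}, 71:67--88, 1995.

\bibitem[Vershynin(2018)]{Ver}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Technical Preliminaries}

We write $\dz{\theta}$ for the distance from a real number $\theta$ to the nearest integer, and $e_i$ for a standard unit vector. Besides Carath\'eodory's theorem for cones, the inequalities of Hadamard and Hoeffding, and the prime number theorem, we use three results.

\begin{thm}[\citealp{Spencer}]\label{thm:spencer}
There is an absolute constant $K$ such that any $x_1,\dots,x_n\in[-1,1]^n$ admit signs $\chi_i\in\{\pm1\}$ with $\|\sum_i\chi_ix_i\|_\infty\le K\sqrt n$.
\end{thm}

\begin{thm}[see \citealp{Shephard}]\label{thm:zono}
For $v_1,\dots,v_p\in\R^n$, the volume of $\sum_i[0,1]v_i$ is the sum of $|\det(v_i)_{i\in I}|$ over the $n$-element sets $I\subseteq[p]$.
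\end{thm}

\begin{thm}[{see \citealp[Section 4.4]{Ver}}]\label{thm:norm}
There is an absolute constant $K_1$ such that, for $\ell\le m$, an $m\times\ell$ matrix of independent uniform signs has expected operator norm at most $K_1\sqrt m$.
\end{thm}

For a power of two $r$, let $H_r$ be a Hadamard matrix of order $r$. Its entries are $\pm1$ and $H_rH_r^{\mathsf T}=rI$, so
\begin{equation}\label{eq:had}
\|v\|_2=\|H_rv\|_2/\sqrt r\le\|H_rv\|_\infty\qquad(v\in\R^r).
\end{equation}

\section{Proofs}

\subsection{From splittings to signs of vectors}

Let $(W\times[s],\N)$ be a $k$-coherent splitting of $(W,\M)$, where $|W|=n$ and $k\ge4$ is even. Put $u=1$ if $s$ is odd and $u=2$ if $s$ is even, and let $q=s/u$. Let $O$ be the set of $z\in\Z^W$ with all coordinates odd and $\|z\|_\infty\le q$.

\begin{lem}\label{lem:sign}
There is a function $\tau:O\to\{-1,0,1\}$ with $\tau(-z)=-\tau(z)$ and the following properties. In \textup{(1)} and \textup{(2)}, the vectors $z_1,\dots,z_j\in O$ satisfy $\tau(z_i)\ge0$.
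\begin{enumerate}
\item If $j\le k$ is even and $\sum_iz_i=0$, then every $\tau(z_i)$ is $0$.
\item If $j<k$ is odd and $\sum_iz_i\in O$, then $\tau(\sum_iz_i)=\max_i\tau(z_i)$.
\item $\tau(2A-1)=1$ for $A\in\M$, and $\tau(2A-1)=0$ for $A\in\HH$.
\end{enumerate}
\end{lem}

\begin{proof}
The \emph{margin} of $B\subseteq W\times[s]$ is the vector $y=(2|B_w|-s)_w$. Put $\sigma(y)=1$, $0$ or $-1$ according as $B\in\N$, $B$ is a tie, or $B^c\in\N$. This is well defined by (s2) and $2$-coherence, and $\sigma(-y)=-\sigma(y)$. We first prove (1) and (2) for $\sigma$ on the set of all margins.

For (1), let the margins $y_1,\dots,y_j$ sum to zero. For each $w$, the integers $(y_i(w)+s)/2$ lie in $[0,s]$ and sum to $js/2$. Arrange the shares of $w$ in a circle, and lay down consecutive arcs of these lengths. Every share is covered exactly $j/2$ times. Let $B_i$ be the union over $w$ of the $i$th arcs. It has margin $y_i$, so it is a majority or a tie. By $k$-coherence, every $B_i$ is a tie.

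For (2), let $y=\sum_iy_i$ be a margin. If $\sigma(y)\le0$, then (1) applied to $y_1,\dots,y_j,-y$ shows that all the signs vanish. If $\sigma(y)=1$, then some $\sigma(y_i)$ is $1$, since otherwise $-y_1,\dots,-y_j,y$ would contradict (1).

For $z\in O$ the vector $uz$ is a margin. Put $\tau(z)=\sigma(uz)$, so that (1) and (2) hold. By (s1), part (3) follows once we show that $\sigma(sx)=\sigma(ux)$ for $x\in\{\pm1\}^W$. We may assume $\sigma(ux)\ge0$. For $t=u,u+2,\dots,s-2$ in turn, apply (2) to
\[
(t+2)x=tx+x+x\quad(s\text{ odd}),\qquad(t+2)x=tx+2x+0\quad(s\text{ even}),
\]
using $\sigma(0)=0$ in the second case.
\end{proof}

\begin{lem}\label{lem:relation}
Suppose that $(W,\M)$ is not measurable. Then there are $x_0,\dots,x_d\in\{\pm1\}^W$, with $1\le d\le n$, and positive integers $a_0,\dots,a_d$ such that
\[
\sum_ia_ix_i=0,\qquad\tau(x_0)=1,\qquad\tau(x_i)\ge0\ \text{ for all }i.
\]
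\end{lem}

\begin{proof}
By (s1), the frame $(W,\M)$ is $2$-coherent. Hence every proper superset $B$ of a bloc $A\in\M\cup\HH$ is a majority, since otherwise $A,B^c$ would be a violation.

By Theorem~\ref{thm:MP} there is a violation. Repeating it, we may assume that its length is even. Add voters to its blocs until each voter is in exactly half of them. All the resulting blocs lie in $\M\cup\HH$. At least one, say $A_0$, is a majority, because either the violation contained a majority or some bloc was enlarged. The vectors $2A-1$ of these blocs sum to zero.

Put $x_0=2A_0-1$. Then $-x_0$ is a nonzero vector in the rational cone generated by $\{x\in\{\pm1\}^W:\tau(x)\ge0\}$. By Carath\'eodory's theorem it is a positive rational combination of at most $n$ of the generators. Now clear denominators.
\end{proof}

In the next two subsections, $X$ is the matrix with columns $x_0,\dots,x_d$, so that $Xa=0$. For a vector $b$ of nonnegative integers we write $|b|=\sum_ib_i$. Every coordinate of $Xb$ has the parity of $|b|$. In particular, $|a|$ is even.

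\subsection{Proof that four blocs suffice (Theorem~\ref{thm:four})}\label{app:four}

Halving an integer vector by means of a signing of small discrepancy is a standard device. We use it recursively, as \citet{JR} do in integer programming.

One direction of the theorem is Example~\ref{exa:equal}. For the other, suppose that a non-measurable frame has a $4$-coherent $s$-splitting, and apply the two lemmas above with $k=4$. Put $\Delta=K\sqrt n+1$, so that $q\ge s/2\ge\Delta+2$. Any set of columns of $X$ can be signed so that its sum has supremum norm at most $\Delta$. To see this, apply Theorem~\ref{thm:spencer} to at most $n$ of the columns, padding with zero vectors, and sign any remaining column arbitrarily.

\begin{claim}
If $b$ is a vector of nonnegative integers with $|b|$ odd and $\|Xb\|_\infty\le q$, then $\tau(Xb)=\max\{\tau(x_i):b_i>0\}$.
\end{claim}

We argue by induction on $|b|$, the case $|b|=1$ being trivial. Let $|b|\ge3$. By Lemma~\ref{lem:sign}(2), it suffices to write $b$ as a sum of three vectors that satisfy the hypotheses of the claim.

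Choose $\chi\in\{0,\pm1\}^{d+1}$, nonzero exactly where $b$ is odd, with $\|X\chi\|_\infty\le\Delta$. The vectors $(b+\chi)/2$ and $(b-\chi)/2$ have nonnegative integer entries and sum to $b$. Name them $b'$ and $b''$ so that $|b'|$ is odd and $|b''|$ is even. Then
\[
\|Xb'\|_\infty,\ \|Xb''\|_\infty\le(q+\Delta)/2\le q-1.
\]
If $b''\ne0$, choose $i$ with $b''_i>0$ and use
\[
b=b'+(b''-e_i)+e_i.
\]
If $b''=0$, then $b=\pm\chi$, so $\|Xb\|_\infty\le\Delta\le q-2$. Choose $i,j$ with $e_i+e_j\le b$ and use
\[
b=(b-e_i-e_j)+e_i+e_j.
\]
This proves the claim.

Apply the claim to $b=a-e_1$. Here $Xb=-x_1$ and $b_0>0$, so $\tau(-x_1)=1$. This contradicts $\tau(x_1)\ge0$. The last assertion of the theorem follows from Example~\ref{exa:three}.\qed

\subsection{Proof of the upper bound (Theorem~\ref{thm:upper})}

We shorten a closed walk by the pigeonhole principle, in the manner of arguments based on the Steinitz lemma \citep{EW}. Let $T=\lfloor4^n\max\{1,2\sqrt n/s\}^n\rfloor$. Suppose that a non-measurable frame has a $4T$-coherent $s$-splitting, and apply Lemmas~\ref{lem:sign} and~\ref{lem:relation} with $k=4T$.

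Let $\mathcal Z=X[-1,0]^{d+1}$. Tile $\R^W$ by half-open cubes of side $q$, with corners in a uniformly random translate of $q\Z^W$. A tile meets $\mathcal Z$ only if its corner lies in $\mathcal Z-[0,q]^W$. By Theorem~\ref{thm:zono} and Hadamard's inequality for the $j\times j$ minors of $X$, the expected number of such tiles is at most
\[
\frac{\operatorname{vol}(\mathcal Z-[0,q]^W)}{q^n}
\le\sum_{j=0}^n\binom nj\binom{n+1}j\Bigl(\frac{\sqrt n}q\Bigr)^j
\le\binom{2n+1}n\max\Bigl\{1,\frac{2\sqrt n}s\Bigr\}^n.
\]
Since $\binom{2n+1}n\le4^n$, we can fix a tiling in which at most $T$ tiles meet $\mathcal Z$.

Call a sequence $z_0,z_1,\dots,z_L=z_0$ of integer points of $\mathcal Z$ a \emph{tour} if:
\begin{itemize}
\item each step $z_{i+1}-z_i$ lies in $O$ and has $\tau\ge0$;
\item some step has $\tau=1$; and
\item $z_{i+1}-z_i\in\{\pm1\}^W$ whenever $i$ is even.
\end{itemize}
A tour exists. Follow the vector $(\lfloor ta_i\rfloor)_i$ as $t$ increases from $0$ to $1$, making simultaneous increments one at a time. Each vector $b$ visited satisfies $b-ta\in[-1,0]^{d+1}$ for some $t$. So the points $Xb=X(b-ta)$ lie in $\mathcal Z$, and they form a tour.

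Take a shortest tour. Its steps have odd coordinates, so $L$ is even, and Lemma~\ref{lem:sign}(1) gives $L>4T$. Two of the points $z_0,z_4,\dots,z_{4T}$ lie in one tile, say $z_i$ and $z_j$ with $i<j$. Then $\|z_j-z_i\|_\infty\le q-1$, and hence $\|z_j-z_{i+1}\|_\infty\le q$. The vector $z_j-z_{i+1}$ is a sum of $j-i-1$ steps, and this number is odd and lies between $3$ and $4T-1$. By Lemma~\ref{lem:sign}(2), its sign is the largest of their signs. Deleting the evenly many points $z_{i+2},\dots,z_{j-1}$ therefore leaves a shorter tour, which is a contradiction.\qed

\subsection{A linear relation that cannot be detected in a small box}\label{app:matrix}

We now prepare the lower bound. We construct a new matrix $X$ whose columns satisfy a long relation with positive coefficients. We arrange that no short relation among the small integer vectors of its column space reveals the long one.

Put $\varepsilon=1/(8(1+K_1))$. Throughout this subsection, $\ell$ and $R$ are powers of two and $q$ is an integer, with
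\begin{equation}\label{eq:param}
q\ge3,\qquad R\ge4,\qquad qR\le\varepsilon\sqrt\ell.
\end{equation}
We assume that $\ell$ exceeds a suitable absolute constant, and put
\[
m=32\ell,\qquad\Lambda=(R/2)^\ell,\qquad\eta=35\ell\,2^{-\ell}.
\]

For an integer $r\ge2$, let $g_r=(1,r,\dots,r^\ell)$. For $\xi=(\xi_0,\dots,\xi_\ell)$, define $\partial_r\xi\in\R^\ell$ by $(\partial_r\xi)_j=r\xi_{j-1}-\xi_j$. The kernel of $\partial_r$ is $\R g_r$. If $\xi_0$ and $\partial_r\xi$ are integral, then so is $\xi$. Moreover,
\begin{equation}\label{eq:chain}
\frac{\xi_\ell}{r^\ell}=\xi_0-\sum_{j=1}^\ell\frac{(\partial_r\xi)_j}{r^j},
\qquad
\Bigl\|\xi-\frac{\xi_\ell}{r^\ell}\,g_r\Bigr\|_2\le\frac{\|\partial_r\xi\|_2}{r-1}.
\end{equation}
The identity telescopes. For the inequality, the vector $\delta=\xi-\xi_\ell r^{-\ell}g_r$ satisfies $\delta_\ell=0$ and $r\delta_{j-1}=\delta_j+(\partial_r\xi)_j$. Hence $r\|\delta\|_2\le\|\delta\|_2+\|\partial_r\xi\|_2$.

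The first lemma uses inequalities with bounded coefficients to force a variable to be near a multiple of $2^\ell$. It rests on a vector whose dilates stay far from the integer lattice, a property familiar from \citet{RV}.

\begin{lem}\label{lem:modulus}
There are a vector $\alpha\in\{1,\dots,2^\ell/m\}^m$ and an $m\times(\ell+1)$ matrix $F$ with entries in $\{0,\pm1\}$ such that $Fg_2=H_m\alpha$ and the following holds. If $\beta\in\Z^{\ell+1}$ and $\gamma\in\Z^m$ satisfy
\[
\|H_\ell\partial_2\beta\|_\infty\le q\qquad\text{and}\qquad\|H_m\gamma-F\beta\|_\infty\le q,
\]
then $\dz{\beta_\ell/2^\ell}<m2^{-\ell}$.
\end{lem}

\begin{proof}
Let $J=2^\ell/m$, and choose the $\alpha_i$ independently and uniformly from $[J]$. If $\dz\theta\ge1/J$, then summing a geometric series gives
\[
\bigl|\mathbb E\exp(2\pi\mathrm i\,\theta\alpha_i)\bigr|\le\frac1{2J\dz\theta}\le\frac12.
\]
So the variables $1-\cos(2\pi\theta\alpha_i)\in[0,2]$ have mean at least $1/2$. By Hoeffding's inequality, their sum is at most $m/4$ with probability at most $e^{-m/32}=e^{-\ell}$. There are $2^\ell$ values of $\theta\in2^{-\ell}\Z$ modulo $1$, and $2^\ell e^{-\ell}<1$. Since $1-\cos2\pi x\le2\pi^2\dz x^2$ and $8\pi^2<81$, we can fix $\alpha$ so that, in the Euclidean distance,
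\begin{equation}\label{eq:far}
\operatorname{dist}(\theta\alpha,\Z^m)\ge\sqrt m/9\qquad\text{for all }\theta\in2^{-\ell}\Z\text{ with }\dz\theta\ge1/J.
\end{equation}

Next let $z=H_m\alpha$, so that $|z_i|\le2^\ell$. Choose $U_1,\dots,U_m$ independently and uniformly from $\{0,\dots,2^\ell-1\}$. Write $U_i+z_i=U_i'+2^\ell\omega_i$, with $0\le U'_i<2^\ell$ and $\omega_i\in\{0,\pm1\}$. Let $G$ and $G'$ be the $m\times\ell$ matrices of binary digits of the $U_i$ and the $U_i'$. Each of them, taken separately, has independent uniform entries in $\{0,1\}$. Subtracting $1/2$ from all entries of both and applying Theorem~\ref{thm:norm}, we get $\mathbb E\|G'-G\|\le K_1\sqrt m$. Fix a choice with $\|G'-G\|\le K_1\sqrt m$, and let $F$ be $G'-G$ with the column $\omega$ appended. Then $Fg_2=z$.

Given $\beta$ and $\gamma$, put $\theta=\beta_\ell/2^\ell$ and $\delta=\beta-\theta g_2$. Then $\delta_\ell=0$, and $\|\delta\|_2\le q$ by \eqref{eq:had} and \eqref{eq:chain}. The vector
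\[
H_m(\gamma-\theta\alpha)=(H_m\gamma-F\beta)+F\delta
\]
therefore has Euclidean norm at most $(1+K_1)q\sqrt m$. Hence
\[
\|\gamma-\theta\alpha\|_2\le(1+K_1)q\le\sqrt\ell/8<\sqrt m/9,
\]
and \eqref{eq:far} gives $\dz\theta<1/J$.
\end{proof}

The second lemma will let us pass from base $2$ to base $R$. Its counting argument is a version of Vinogradov's lemma on multiples near integers. Let
\[
\Theta=\Bigl\{\sum_{j=1}^\ell z_jR^{-j}\;:\;z\in\Z^\ell,\ \|z\|_2\le\sqrt\ell/8\Bigr\}.
\]

\begin{lem}\label{lem:prime}
There is a positive integer $\lambda<\Lambda$ such that every $\vartheta\in\Theta$ with $\dz{\lambda\vartheta}\le\eta$ satisfies $\dz\vartheta<1/\Lambda$.
\end{lem}

\begin{proof}
The vectors $z$ in the definition of $\Theta$ satisfy $\|z\|_1\le\|z\|_2^2\le\ell/64$. So
\[
|\Theta|\le16^{\ell/64}\sum_{z\in\Z^\ell}16^{-\|z\|_1}=2^{\ell/16}(17/15)^\ell\le2^{\ell/4}.
\]
Fix $\vartheta$ with $\dz\vartheta\ge1/\Lambda$. Call a prime $\lambda\in(\Lambda/2,\Lambda)$ \emph{bad} if $\dz{\lambda\vartheta}\le\eta$. We show that at most $15\Lambda\sqrt\eta$ primes are bad.

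If any two bad primes differ by more than $\eta^{-1/2}$, then their number is at most $\Lambda\sqrt\eta+1\le2\Lambda\sqrt\eta$. Otherwise, taking a difference gives integers $d,v$ with
\[
1\le d\le\eta^{-1/2},\qquad d\vartheta=v+\zeta,\qquad|\zeta|\le2\eta.
\]
Dividing through, we may assume that $d$ and $v$ are coprime.

Suppose that $|\zeta|<1/(2\Lambda)$. Then $d>1$, because $\dz\vartheta\ge1/\Lambda$. A bad prime $\lambda$ exceeds $2^{\ell-1}>d$, so $d$ does not divide $\lambda v$. Thus
\[
\dz{\lambda\vartheta}\ge\frac1d-\frac{\lambda|\zeta|}d\ge\frac1{2d}\ge\frac{\sqrt\eta}2>\eta,
\]
which is a contradiction. Hence $|\zeta|\ge1/(2\Lambda)$.

Every bad $\lambda$ satisfies $\dz{\lambda\zeta}=\dz{d\lambda\vartheta}\le\sqrt\eta$. The integer nearest to $\lambda|\zeta|$ takes at most $\Lambda|\zeta|+2\le5\Lambda|\zeta|$ values. Each value accounts for at most $2\sqrt\eta/|\zeta|+1\le3\sqrt\eta/|\zeta|$ bad primes. This proves the bound.

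Altogether, at most $15\sqrt{35\ell}\,2^{-\ell/4}\Lambda$ primes are bad for some $\vartheta\in\Theta$ with $\dz\vartheta\ge1/\Lambda$. The interval $(\Lambda/2,\Lambda)$ contains at least $\Lambda/(3\ln\Lambda)\ge\Lambda/(3\ell\ln\ell)$ primes. For large $\ell$, one of them remains.
\end{proof}

Fix $\alpha$, $F$ and $\lambda$ as above. Let $D$ be the $m\times(\ell+1)$ matrix of binary digits of the $\alpha_i$, so that $Dg_2=\alpha$. Since $2^\ell\lambda<R^\ell$, there are digit vectors $h,h'\in\{0,\dots,R-1\}^{\ell+1}$ with
\[
h\cdot g_R=2^\ell\lambda,\qquad h'\cdot g_R=\lambda,\qquad h_\ell=h'_\ell=0.
\]
Let $X$ be the integer matrix that sends $b=(\xi,\beta,\gamma)\in\R^{\ell+1}\times\R^{\ell+1}\times\R^m$ to the vector with the following four groups of coordinates:
\[
\begin{array}{lll}
\text{(I)}&\partial_2\beta,\quad H_\ell\partial_2\beta,\quad\gamma-D\beta,\quad H_m\gamma-F\beta&(66\ell\text{ coordinates});\\[2pt]
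\text{(II)}&\partial_R\xi,\quad H_\ell\partial_R\xi&(2\ell\text{ coordinates});\\[2pt]
\text{(III)}&\beta_0-h'\cdot\xi,\quad\beta_\ell-h\cdot\xi&(2\text{ coordinates});\\[2pt]
\text{(IV)}&0&(1\text{ coordinate}).
\end{array}
\]
The entries of $X$ have absolute value at most $3$ in group (I) and at most $R$ in group (III). In group (II) they have the form $Ry+y'$ with $y,y'\in\{0,\pm1\}$. Group (IV) will serve only to adjust the number of voters. The kernel of $X$ is spanned by the positive integer vector
\[
a=(g_R,\ \lambda g_2,\ \lambda\alpha).
\]
Indeed $Xa=0$, and when $Xb=0$ the value of $\xi_0$ determines $\xi$, $\beta_0$, $\beta$ and $\gamma$ in turn.

Let $V$ be the real column space of $X$. Let $Q$ be the set of integer vectors whose coordinates have absolute value at most $q$ in group (I) and at most $qR$ in groups (II) and (III). No bound is imposed in group (IV). The columns of $X$ lie in $Q$.

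\begin{lem}\label{lem:lift}
Every $x\in V\cap Q$ equals $Xb$ for a unique integer vector $b=(\xi,\beta,\gamma)$ with $|\xi_\ell|<2^\ell$. Denote this vector by $\hat x$. If $x_1,\dots,x_j\in V\cap Q$ sum to zero and $j\le\Lambda$, then $\hat x_1,\dots,\hat x_j$ sum to zero.
\end{lem}

\begin{proof}
Write $x=Xb$ with $b$ real. Subtracting a multiple of $a$, we may assume $\xi_0=0$. Since $x$ is integral, so are $\xi$, $\beta_0$, $\beta$ and $\gamma$, in that order.

Put $\vartheta=\xi_\ell/R^\ell$. By \eqref{eq:had} and \eqref{eq:param}, $\|\partial_R\xi\|_2\le qR\le\sqrt\ell/8$. So \eqref{eq:chain} gives $\vartheta\in\Theta$ and $\|\xi-\vartheta g_R\|_2\le2q$. As $\|h\|_2\le R\sqrt\ell$, we obtain
\[
|\beta_\ell-2^\ell\lambda\vartheta|\le|\beta_\ell-h\cdot\xi|+|h\cdot(\xi-\vartheta g_R)|\le qR+2qR\sqrt\ell\le3\ell.
\]
By Lemma~\ref{lem:modulus}, $\beta_\ell$ is within $32\ell$ of a multiple of $2^\ell$. Hence $\dz{\lambda\vartheta}\le\eta$, and Lemma~\ref{lem:prime} gives $\dz\vartheta<1/\Lambda$. After subtracting an integer multiple of $a$ from $b$, we have $|\xi_\ell|<R^\ell/\Lambda=2^\ell$.

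A nonzero integer vector in the kernel of $X$ is an integer multiple of $a$, so it has $|\xi_\ell|\ge R^\ell=2^\ell\Lambda$. This gives both uniqueness and the last assertion.
\end{proof}

The next lemma decides signs linearly outside $V$ and by a separate rule inside it. This pattern also appears in \citet{TZ}, \citet{MP2} and \citet{Han}. Here the rule inside $V$ comes from Lemma~\ref{lem:lift}.

\begin{lem}\label{lem:cone}
There is a set $P\subseteq Q\setminus\{0\}$ such that:
\begin{enumerate}
\item $P$ contains exactly one of $x$ and $-x$ for every nonzero $x\in Q$;
\item $P$ contains every column of $X$;
\item no nonempty sequence of at most $\Lambda$ members of $P$ sums to zero;
\item if a nonempty sum of fewer than $\Lambda$ members of $P$ lies in $Q$, then it lies in $P$.
\end{enumerate}
\end{lem}

\begin{proof}
For $x\in Q$, let $x^\perp$ be its orthogonal projection onto $V^\perp$. Let $\phi(x)$ be the sum of the coordinates of $\hat x$ if $x\in V$, and $0$ otherwise. Put $x\in P$ when $x\ne0$ and the first nonzero entry of $(x^\perp,\phi(x),x)$ is positive.

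This triple changes sign with $x$, which gives (1). A column $x=Xe_i$ has $x^\perp=0$ and $\hat x=e_i$, which gives (2).

For (3), suppose that $x_1,\dots,x_j\in P$ sum to zero, with $1\le j\le\Lambda$. The vectors $x_i^\perp$ are lexicographically nonnegative and sum to zero, so they all vanish. The numbers $\phi(x_i)$ are then nonnegative, and they sum to zero by Lemma~\ref{lem:lift}, so they vanish too. The $x_i$ are therefore lexicographically positive, and cannot sum to zero. Part (4) follows from (1) and (3).
\end{proof}

\subsection{Proof of the lower bound (Theorem~\ref{thm:lower})}\label{app:lower}

\subsubsection*{Parameters}
Let $\rho=\sqrt n/s$. The hypothesis gives $\rho\ge1/c$ and $n\ge1/c^2$, so by taking $c$ small we may assume that $\rho$ and $n$ are large. Let $\ell$ be the power of two with $n/1000<\ell\le n/500$. Put $q=3s$, and let $R$ be the largest power of two with $qR\le\varepsilon\sqrt\ell$. Then $R\ge\varepsilon\rho/200\ge2\sqrt\rho\ge4$. So \eqref{eq:param} holds, and
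\begin{equation}\label{eq:size}
\Lambda\ge\rho^{n/2000}\ge n^2\rho^{n/4000}.
\end{equation}
Take $X$, $a$, $Q$ and $P$ from Appendix~\ref{app:matrix}.

\subsubsection*{A list of vectors}
We must produce the entries of size $R$ in group (II) with a bounded number of voters per coordinate. We do this with Hadamard matrices; for their use in generating large numbers from small entries, compare \citet{AV} and \citet{Han}. Form a list $v_1,\dots,v_p$ as follows.
\begin{itemize}
\item For each coordinate in group (I), take three copies of its unit vector.
\item Divide group (II) into blocks of $R$ coordinates. For each block, take its $R$ unit vectors, the $R$ columns of $H_R$ placed on that block, and the $R$ unit vectors multiplied by $R$.
\item For each coordinate in group (III), take $R$ copies of its unit vector.
\end{itemize}
Then $p=204\ell+2R\le205\ell$. The list has three properties.
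\begin{itemize}
\item[(a)] If $y\in\Z^p$ and $\|y\|_\infty\le s$, then $\sum_iy_iv_i\in Q$.
\item[(b)] Every column of $X$ equals $\sum_iy_iv_i$ for some $y\in\{0,\pm1\}^p$.
\item[(c)] Suppose that real numbers $\mu_1,\dots,\mu_p$ satisfy $\sum_iy_i\mu_i=0$ whenever $y\in\{0,\pm1\}^p$ and $\sum_iy_iv_i=0$. Then some linear functional $f$ has $f(v_i)=\mu_i$ for all $i$.
\end{itemize}
For (a), the coordinates in groups (I), (II) and (III) are bounded by $3s$, $(2R+1)s$ and $Rs$ respectively. Property (b) follows from our description of the entries of $X$. For (c), copies of a unit vector receive equal values $\mu_i$. Use these values to define $f$, taking it to be zero on group (IV). Each Hadamard column is a signed sum of distinct unit vectors on the list, so $f$ has the required value on it. Since $H_RH_R^{\mathsf T}=RI$, each vector $Re_j$ on the list is a signed sum of the Hadamard columns of its block. So $f$ has the required value there too.

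These properties are preserved when some $v_i$ are replaced by their negatives. By Lemma~\ref{lem:cone}(1), we may therefore assume that every $v_i$ lies in $P$.

\subsubsection*{The frame}
Each voter $w$ will carry a vector $v(w)\in P$. For every $i\le p$, take a pair of voters carrying $v_i$. There remain $t=n-2p\ge2$ voters. Let $v_*$ be the unit vector of group (IV), with its sign chosen so that $v_*\in P$. One remaining voter $w_*$ carries $(t-1)v_*$, which lies in $P$ by Lemma~\ref{lem:cone}(4). The other $t-1$ carry $v_*$.

For $B\subseteq W\times[s]$, put
\[
\pi(B)=\sum_{w\in W}\bigl(|B_w|-s/2\bigr)v(w).
\]
The $i$th pair contributes $y_iv_i$ for an integer $y_i\in[-s,s]$, and the remaining voters contribute an integer multiple of $v_*$. So $\pi(B)\in Q$ by (a). Define
\[
\N=\{B:\pi(B)\in P\},\qquad\M=\{A:A\times[s]\in\N\}.
\]
Then $(W\times[s],\N)$ is an $s$-splitting of $(W,\M)$. Since $\pi(B^c)=-\pi(B)$, its ties are exactly the sets with $\pi(B)=0$.

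\subsubsection*{The splitting has no short violation}
Let $B_1,\dots,B_k$ be a violation. The integers $d_w=ks-2\sum_i|(B_i)_w|$ lie between $0$ and $ks$, and
\[
2\sum_i\pi(B_i)+\sum_wd_wv(w)=0.
\]
Every $\pi(B_i)$ lies in $P\cup\{0\}$. Either some $\pi(B_i)$ lies in $P$, or some $d_w$ is positive. So a nonempty sequence of at most $2k+nks\le kn^2$ members of $P$ sums to zero. By Lemma~\ref{lem:cone}(3) and \eqref{eq:size}, we have $k>\Lambda/n^2\ge\rho^{n/4000}$.

\subsubsection*{The frame is not measurable}
Suppose that $\mu$ represents $(W,\M)$. For $y\in\{0,\pm1\}^p$, say that a bloc $A$ has \emph{type} $y$ if it consists of $w_*$ together with $1+y_i$ members of the $i$th pair, for each $i$. Such a bloc has $\pi(A\times[s])=s\sum_iy_iv_i$.

Every bloc of type $0$ is a tie, and so has measure $\mu(W)/2$. It follows that the two members of the $i$th pair have the same weight $\mu_i$, and that a bloc $A$ of type $y$ satisfies
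\[
\mu(A)-\tfrac12\mu(W)=\sum_iy_i\mu_i.
\]
If $\sum_iy_iv_i=0$, then $A$ is a tie and this number is zero. So (c) provides a functional $f$ with $f(v_i)=\mu_i$.

Let $x$ be a column of $X$, and write $x=\sum_iy_iv_i$ as in (b). By (a) and Lemma~\ref{lem:cone}(2),(4), the vector $sx$ lies in $P$. So blocs of type $y$ are majorities, and $f(x)=\sum_iy_i\mu_i>0$. Thus $f$ is positive on every column of $X$. This is impossible, because $Xa=0$ and $a$ has positive entries.

The estimate for $\log\kappa(n,s)$ follows on combining this construction with Theorem~\ref{thm:upper}.\qed

\subsection{Proof of Corollary~\ref{cor:KPS}}

For (1), fix an $s$-splitting of the order. Exchanging a share for another share of the same point turns a set into an equivalent one. So sets with the same counts $|B_w|$ are equivalent. To compare $B$ with $B'$, we may therefore assume that all $B_w$ and $B'_w$ are initial segments of $[s]$, and then cancel $B\cap B'$. The comparison thus depends only on $x=(|B_w|-|B'_w|)_w$. Put $\sigma(x)=1$, $0$ or $-1$ according as $B\succ B'$, $B\sim B'$ or $B\prec B'$. This defines an odd function on the integer points of the box $[-s,s]^W$, with $\sigma(x)=1$ for nonzero $x\ge0$.

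Suppose that $x$, $x'$ and $x+x'$ lie in the box, and that $\sigma(x),\sigma(x')\ge0$. For each $w$, the integers $0$, $x'_w$ and $x_w+x'_w$ differ pairwise by at most $s$, so they have a common integer translate in $[0,s]$. Transitivity for three sets with these counts gives
\begin{equation}\label{eq:add}
\sigma(x+x')=\max\{\sigma(x),\sigma(x')\}.
\end{equation}

Let $t=\lfloor s/4\rfloor$ and $W'=W\times\{1,2\}$. For $B\subseteq W'\times[t]$, put $x(B)_w=|B_{(w,1)}|+|B_{(w,2)}|-t$. Declare $B$ a majority when $\sigma(x(B))=1$. Let $B_1,\dots,B_4$ be majorities or ties that cover each share at most twice. Then $x=\sum_ix(B_i)\le0$, while \eqref{eq:add} gives $\sigma(x)=\max_i\sigma(x(B_i))\ge0$. So $x=0$, every share is covered exactly twice, and all four sets are ties. By Remark~\ref{rmk:single}, this frame is $4$-coherent.

It is a $t$-splitting of a frame on $W'$. If $C'$ is large enough, Theorem~\ref{thm:four} provides a measure $\mu$ that represents the frame on $W'$. A bloc containing exactly one of $(w,1)$ and $(w,2)$ for each $w$ is a tie, so $\mu(w,1)=\mu(w,2)$. For $x\in\{0,\pm1\}^W$, the sign of $\sum_wx_w\mu(w,1)$ is therefore $\sigma(tx)$. By \eqref{eq:add}, $\sigma(tx)=\sigma(x)=\sigma(sx)$. Hence the weights $\mu(w,1)$ represent the original order.

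For (2), take $c'=c$ and use $v_1,\dots,v_p\in P$ from Appendix~\ref{app:lower}. For $B,B'\subseteq[p]\times[s]$, put
\[
B\succeq B'\iff\sum_i\bigl(|B_i|-|B'_i|\bigr)v_i\in P\cup\{0\}.
\]
By (a) and Lemma~\ref{lem:cone}(1),(4), this is a total preorder. Every nonempty set lies strictly above $\varnothing$, because $ps<\Lambda$. Adding a disjoint set to both sides changes nothing, and shares of the same point are equivalent. So this is an $s$-splitting of the de Finetti order that it induces on $[p]$.

Weights representing the induced order would satisfy the hypothesis of (c). As in Appendix~\ref{app:lower}, the resulting functional would be positive on every column of $X$, contradicting $Xa=0$.\qed

\subsection{Proof of Corollary~\ref{cor:logic}}

Let $s=2^t$, and identify $[s]$ with the set of conjunctions $\zeta$. If $\varphi$ fails in a measurable model, split that model as in Example~\ref{exa:equal}. Interpret the $Y_i$ through the first coordinate and the $Z_j$ through the second. The result is a $4$-coherent model of $\mathsf{Split}_{r,t}\wedge\neg\varphi$.

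Conversely, take a $4$-coherent model of $\mathsf{Split}_{r,t}\wedge\neg\varphi$. Let $W$ be the set of conjunctions $\alpha$ with nonempty extension. The cells $\alpha\wedge\zeta$, for $\alpha\in W$, are nonempty and partition the universe. Declare a set of cells a majority when its union is one. This gives a $4$-coherent frame on $W\times[s]$, which is an $s$-splitting of the frame induced in the same way on $W$. We have $|W|\le2^r$. So if $t\ge r/2+c_0$ and $c_0$ is large enough, the frame on $W$ is measurable by Theorem~\ref{thm:four}. With the induced interpretation of the $Y_i$, it falsifies $\varphi$.

Finally, let $1\le t\le r/2-c_0$. For $c_0$ large enough, Theorem~\ref{thm:lower} gives a non-measurable frame $(W,\M)$ on $2^r$ voters with a $4$-coherent $s$-splitting. Identify its voters with the conjunctions $\alpha$. Let $\psi$ be the conjunction of all sentences $\mathsf E\alpha$, of $\mathsf M\bigvee A$ for $A\in\M$, and of $\neg\mathsf M\bigvee A$ for $A\notin\M$. A measurable model of $\psi$ would yield a measure representing $(W,\M)$. So $\varphi=\neg\psi$ holds in all measurable models. But the splitting is a $4$-coherent model of $\mathsf{Split}_{r,t}\wedge\psi$.\qed

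\end{document}
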